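# Paired Weights for a Simpler Regret Analysis of Bandit Learning in Wireless Video-Based Face Recognition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atan, Andreopoulos, Tekin and van der Schaar gave logarithmic regret bounds for two contextual bandit algorithms that choose transmission settings for cloud-based face recognition. Their analysis passes through an accuracy condition and a tail inequality for sample means, and that inequality must hold at random sample sizes. We give a proof that needs neither. Each context-action pair receives a weight of expectation one, and the inequality of arithmetic and geometric means shows that a wrong greedy choice makes one of two weights large. Both regret theorems follow for the unmodified algorithms and the full parameter range, with slightly smaller constants.**

***Index Terms*—multi-armed bandits, contextual learning, forced exploration, regret, multiplicative weights**

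## I. Introduction

A mobile device that sends video to a remote recognition service has to choose a bitrate and a number of frames. The best choice depends on the load in the network and in the cloud, and it has to be learned from past outcomes. Atan *et al.* [1] use the following rule. At transaction $l$, try an action that has been used at most $c(l)$ times in the current context. If there is none, take the action with the best sample mean.

Their main result [1, Theorem 1] concerns $S$ settings, contention levels $\mathcal T$, congestion levels $\mathcal G$ and minimum suboptimality gap $\Delta_{\min}$. For $c(l)=4b\ln l/\Delta_{\min}^2$ with $b>\frac12$, it bounds the regret after $k$ transactions by

$$E[R(k)]\le|\mathcal G||\mathcal T|S\left(1+\frac{4b\ln k}{\Delta_{\min}^2}+2H_k^{(2b)}\right),\qquad H_k^{(2b)}=\sum_{l=1}^k l^{-2b}.\tag{1}$$

This paper proves (1) and its multi-device counterpart from first principles.

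### A. Related Work

The usual analysis of such rules first shows that the greedy choice is correct when all sample means are within $\Delta_{\min}/2$ of the true means. It then applies Hoeffding's inequality [2] to each sample mean. Vakili, Liu and Zhao [3, Theorem 1] do this for a policy whose estimates use only the samples of a deterministic exploration schedule.

The algorithms of [1] also learn during exploitation, so their sample sizes depend on the rewards. The appendix of [1] applies the Chernoff-Hoeffding bound at these random sizes, which the fixed-sample inequality does not justify. A union bound over the possible sizes loses a factor of order $\Delta_{\min}^{-2}$ in the exploitation term. The stated constant is recovered by a maximal or stopped form of the inequality, such as that of Combes and Proutiere [4, Lemma 4.3]. This is the simplest complete proof of (1) that we can assemble from earlier work. Beyond the accuracy condition, it rests on Hoeffding's lemma for moment generating functions, an exponential supermartingale and an optimized exponent.

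Our weights are fixed-fraction betting martingales, an idea going back to Ville [5] and Kelly [6]. Waudby-Smith and Ramdas [7] and Ryu and Bhatt [8] use such martingales to estimate a single bounded mean, and Ramdas [9] designs bandit policies from two-arm evidence processes. Bounding an error indicator by a multiplicative weight is familiar from boosting [10], and the rate $\sqrt{1-\Delta^2}$ implicit in our calculation is familiar from Bhattacharyya bounds for testing [11]. The count of exploration steps is taken from [1].

### B. Paper Contribution

Our contribution is to compare the chosen action and an optimal action directly, through the product of the growth rates of their weights (Lemma 2).

- One deterministic inequality replaces both the accuracy condition and the tail bound. Its only ingredients are the weighted inequality of arithmetic and geometric means (AM-GM) and $1-z\le e^{-z}$.
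- The only probabilistic tool is the tower property of conditional expectation. Random and unequal sample sizes need no separate treatment.
- One argument gives both theorems of [1], with $H_k^{(2b)}$ in place of $2H_k^{(2b)}$.

**Table I. Ingredients of the available analyses.**

| | [3] | [1] | [1] with [4] | This paper |
|---|---|---|---|---|
| Estimates use all samples | No | Yes | Yes | Yes |
| Random sample sizes justified | N/A | No | Yes | Yes |
| Needs an accuracy condition | Yes | Yes | Yes | No |
| Needs a tail inequality for sample means | Yes | Yes | Yes | No |
| Rests on a moment generating function bound | Yes | Yes | Yes | No |

Section II gives the model. Sections III and IV treat the device-oriented and service-oriented algorithms, and Section V concludes. The two lemmas are proved in Appendix A.

## II. System Model

Let $\mathcal X$ be a finite set of contexts and $\mathcal A$ a finite set of actions, and put $K=|\mathcal X||\mathcal A|$. Transaction $l=1,2,\ldots$ has three steps:

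1. A context $x(l)\in\mathcal X$ is revealed.
2. The learner chooses an action $a(l)\in\mathcal A$.
3. The learner receives a reward $Y(l)\in[0,1]$.

Let $\mathcal F_l$ be the $\sigma$-field of the history through step 2 of transaction $l$. Our only assumption is that

$$E[Y(l)\mid\mathcal F_l]=\eta(x(l),a(l))\tag{2}$$

for a fixed unknown function $\eta$ with values in $[0,1]$. In particular, contexts may depend on the past in any way.

**Definition 1 (Regret).** With $\eta^*(x)=\max_a\eta(x,a)$, let

$$R(k)=\sum_{l=1}^k\big[\eta^*(x(l))-Y(l)\big].$$

Its expectation is the quantity bounded in [1]. ■

**Definition 2 (Minimum Gap).** Action $a$ is *optimal* in context $x$ if $\eta(x,a)=\eta^*(x)$, and *suboptimal* otherwise. The smallest positive value of $\eta^*(x)-\eta(x,a)$ is denoted by $\Delta_{\min}$. ■

We assume that such a positive value exists, since otherwise $E[R(k)]=0$.

## III. Device-Oriented Bandit Learning

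For a single device, $\mathcal X=\mathcal T\times\mathcal G$, the actions are the $S$ transmission settings, and the reward is the recognition result. The analysis in this section holds for every instance of Section II.

### A. The Learning Algorithm

Fix $b>0$ and $0<\Delta\le\Delta_{\min}$, and set

$$c(l)=\frac{4b\ln l}{\Delta^2}.$$

The setting of [1] is $\Delta=\Delta_{\min}$ and $b>\frac12$. Let $N_{x,a}(l)$ be the number of uses of the pair $(x,a)$ before transaction $l$, and let $\hat Y_{x,a}(l)$ be the average reward of those uses.

> **Algorithm 1 (from [1]).** At transaction $l$, observe $x=x(l)$.
>
> *Exploration:* if some action $a$ has $N_{x,a}(l)\le c(l)$, choose any such action.
>
> *Exploitation:* otherwise, choose any action maximizing $\hat Y_{x,a}(l)$.

An *error* is an exploitation step that chooses a suboptimal action.

### B. Analysis

Suppose that $\Delta<1$; the trivial case $\Delta=1$ is handled in the proof of Theorem 1. The affine functions

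$$f_+(y)=1+\Delta(2y-1),\qquad f_-(y)=1-\Delta(2y-1)$$

are then positive on $[0,1]$.

**Definition 3 (Weights).** The weight of $(x,a)$ before transaction $l$ is

$$W_{x,a}(l)=\prod_{j<l:\ (x(j),a(j))=(x,a)}\frac{f(Y(j))}{f(\eta(x,a))},$$

where $f=f_+$ if $a$ is suboptimal in context $x$, and $f=f_-$ if it is optimal. An empty product equals 1. ■

Thus a suboptimal action gains weight when it is lucky, and an optimal action gains weight when it is unlucky. The weights appear only in the analysis.

**Lemma 1 (Weights Have Mean One).** For all $x$, $a$ and $l$, we have $E[W_{x,a}(l)]=1$.

*Proof:* Given in Appendix A. ■

**Lemma 2 (An Error Forces a Large Weight).** If transaction $l$ is an error, then $W_{x,a}(l)\ge l^{2b}$ for some pair $(x,a)$.

*Proof:* Given in Appendix A. ■

**Theorem 1.** *For all $b>0$, $0<\Delta\le\Delta_{\min}$ and $k\ge1$, Algorithm 1 satisfies*

$$E[R(k)]\le K\left(1+\frac{4b\ln k}{\Delta^2}+H_k^{(2b)}\right).\tag{3}$$

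*In particular, taking $K=|\mathcal G||\mathcal T|S$ and $\Delta=\Delta_{\min}$ gives (1).*

*Proof:* By (2), $E[R(k)]$ is at most the expected number of suboptimal choices up to transaction $k$. Each such choice is an exploration or an error.

Exploring a pair increases its count by one and requires that count to be at most $c(k)$. Hence there are at most $K(1+c(k))$ explorations.

If $\Delta<1$, Lemma 2 and the positivity of the weights give

$$\mathbf 1\{\text{transaction }l\text{ is an error}\}\le l^{-2b}\sum_{x,a}W_{x,a}(l).$$

By Lemma 1, the right side has expectation $Kl^{-2b}$. The expected number of errors is therefore at most $KH_k^{(2b)}$.

If $\Delta=1$, then in any context with a suboptimal action, optimal actions almost surely pay 1 and suboptimal actions almost surely pay 0. Every action is tried before exploitation begins, so almost surely no error occurs. ■

For $b>\frac12$, the series $\sum_l l^{-2b}$ converges. Exploitation then contributes bounded regret, the total regret is $O(\ln k)$, and $E[R(k)]/k\to0$.

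## IV. Service-Oriented Bandit Learning

### A. The Learning Algorithm

In the second model of [1], the cloud observes the contention level $t\in\mathcal T$ and assigns settings to $M$ devices. Profiles of settings that differ by a permutation form a class. The set $\mathcal H$ of classes corresponds to the multisets of $M$ settings, so $|\mathcal H|=\binom{M+S-1}{S-1}$.

The reward is the average of the $M$ recognition results. The model stipulates that its mean $\eta(t,h)$ depends only on $t$ and the class $h$ of the profile [1, Eq. (12)]. The regret $R_{\mathrm{cloud}}$ and the gap $\Delta_{\min}$ refer to this average.

Algorithm 2 of [1] runs Algorithm 1 on the classes and plays a random profile from the chosen class. Recording the sum of the results instead of their average does not change its decisions.

### B. Analysis

**Theorem 2.** *For all $b>0$, $0<\Delta\le\Delta_{\min}$ and $k\ge1$, the service-oriented algorithm satisfies*

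$$E[R_{\mathrm{cloud}}(k)]\le|\mathcal T|\binom{M+S-1}{S-1}\left(1+\frac{4b\ln k}{\Delta^2}+H_k^{(2b)}\right).\tag{4}$$

*Proof:* The average result lies in $[0,1]$ and satisfies (2) with $\mathcal X=\mathcal T$ and $\mathcal A=\mathcal H$, whatever the dependence among the devices within a transaction. Apply (3). ■

The bound of [1, Theorem 2] has an additional factor $M$ and has $2H_k^{(2b)}$ as its last term. It follows from (4) with $\Delta=\Delta_{\min}$, even if regret is summed over the devices instead of averaged.

### C. Discussion

An analysis that treats one action at a time needs a deviation estimate valid wherever the mean of that action lies in $[0,1]$. Hoeffding's lemma supplies this estimate through a second-derivative bound. When two actions are treated together, the location of their means cancels:

$$f_+(q)+f_-(p)=2-2\Delta(p-q).$$

Only the gap remains, and AM-GM turns it into the exponent that (1) requires. We therefore never estimate the distance between a sample mean and its true mean.

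The smaller constants and weaker assumptions are by-products, which a one-sided martingale form of Hoeffding's inequality would also give. The gain here is that no such inequality has to be cited or proved.

## V. Conclusions

Both regret bounds of [1] follow from a count of explorations and two facts about weights: each has mean one, and an error at transaction $l$ forces one of them to be at least $l^{2b}$. The proof applies to the original algorithms, including their use of exploitation samples, and allows bounded rewards, several optimal actions and adaptively chosen contexts.

## Appendix A

**Lemma 1.**

*Proof:* The weight $W_{x,a}(l)$ and the event that $(x,a)$ is used at transaction $l$ are $\mathcal F_l$-measurable. Off this event, the weight is unchanged. On it, the weight is multiplied by $f(Y(l))/f(\eta(x,a))$, which has conditional mean 1 by (2) because $f$ is affine. Hence $E[W_{x,a}(l+1)]=E[W_{x,a}(l)]$. Since $W_{x,a}(1)=1$, the claim follows. ■

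**Lemma 2.**

*Proof:* Put $r=(1+\Delta)/(1-\Delta)>1$. For $y\in[0,1]$, weighted AM-GM gives

$$f_\pm(y)=(1-y)(1\mp\Delta)+y(1\pm\Delta)\ \ge\ (1\mp\Delta)\,r^{\pm y}.\tag{5}$$

In context $x(l)$, let the chosen action have mean $q$, sample mean $\hat q$, count $n$ and weight $W$. Let $p$, $\hat p$, $m$ and $V$ be the same quantities for an optimal action. Since transaction $l$ is an error, we have $p-q\ge\Delta$, $\hat q\ge\hat p$ and $n,m>c(l)\ge0$. By AM-GM,

$$\sqrt{f_+(q)f_-(p)}\ \le\ \frac{f_+(q)+f_-(p)}{2}=1-\Delta(p-q)\ \le\ 1-\Delta^2.\tag{6}$$

Applying (5) to each factor of $W$ and $V$, and then (6), yields

$$W^{1/n}\,V^{1/m}\ \ge\ \frac{(1-\Delta^2)\,r^{\hat q-\hat p}}{f_+(q)f_-(p)}\ \ge\ \frac1{1-\Delta^2}\ \ge\ e^{\Delta^2}.$$

So one of $W^{1/n}$ and $V^{1/m}$ is at least $e^{\Delta^2/2}$. The corresponding weight is at least $e^{c(l)\Delta^2/2}=l^{2b}$. ■
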